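# Gain Limits for Differentially Private Consensus with Time Delay: Sharp Thresholds Outside a Narrow Sector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a time-varying scalar gain may be in the differentially private consensus protocol of Wang, Zong, Wang and Zhang, on a fixed directed graph with a constant delay $d\ge1$. Their analysis requires $|\lambda|\bar c<2\cos\varphi/(2d+1)$ for each nonzero Laplacian eigenvalue $\lambda$, where $\bar c$ bounds the gain and $\varphi=|\arg\lambda|$. For $\varphi\ge\pi/18$ we prove that the exact threshold over all time-varying gains is $2\sin\frac{\pi-2\varphi}{4d+2}$, the same as for constant gains. This equality fails for $d\ge2$ and $\varphi\le\pi/72$, where switching the gain off periodically causes instability earlier. The threshold is also exact for real eigenvalues, and is determined within $9\%$ for $0<\varphi<\pi/18$. We further find the exact threshold for the sensitivity estimate. Above it, an on–off gain reveals an agent's initial state under any noise that keeps that agent's state bounded in probability. Finally, an example shows that the original condition cannot be relaxed if matrix gains are admitted.

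## 1. Introduction

In differentially private consensus, agents perturb their messages so that an eavesdropper learns little about their initial data [2, 3]. Time-varying gains allow the noise to persist or grow [4]. Wang, Zong, Wang and Zhang [1] extended this approach to delayed communication, with the whole initial history as the private data. Their consensus and privacy results both rest on a decay estimate for

$$y(k+1)=y(k)-\lambda c(k)y(k-d),\qquad 0\le c(k)\le\bar c. \tag{1.1}$$

Here $\lambda$ is a Laplacian eigenvalue for consensus and an in-degree for privacy. With $\varphi=|\arg\lambda|$, the estimate is proved under the condition

$$|\lambda|\bar c<\frac{2\cos\varphi}{2d+1}, \tag{1.2}$$

a discrete counterpart of the condition in [5].

Two special cases of (1.1) are well understood. For a constant gain, the stability boundary is

$$|\lambda|c=P_d(\varphi):=2\sin\frac{\pi-2\varphi}{4d+2};$$

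see [6, 7], and [8] for its use in consensus. For real $\lambda$ and variable coefficients, the $3/2$ theorem of Myshkis and Yorke [9] has discrete versions [10], including sharp ones for variable delays [11]. In the real case, time variation generally lowers the threshold.

Directed networks with time-varying gains belong to neither case. We know of no earlier sharp result for a nonreal $\lambda$ with a delay and an arbitrary gain sequence. This paper asks how far (1.2) can be improved. The contributions are as follows.

- For $\varphi\ge\pi/18$ and every $d\ge1$, the exact threshold is $P_d(\varphi)$. Thus no time-varying gain destabilizes (1.1) earlier than a constant one. This is the main result, and it has a continuous-time counterpart.
- An explicit on–off gain shows that some restriction on $\varphi$ is necessary when $d\ge2$. It gives the exact threshold at $\varphi=0$, where our argument is the classical one. For $0<\varphi<\pi/18$ we obtain bounds within $9\%$ of each other, but not the exact value.
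- These results give limits on the gain for consensus, and an exact limit for the sensitivity estimate. In a three-agent example, pausing the controller preserves consensus but turns a private protocol into one that discloses an initial state.
- For matrix gains, (1.2) cannot be relaxed. Hence no common quadratic Lyapunov function can prove the main result. Our Lyapunov function is nonincreasing only on an invariant set of histories, described by the angle through which a solution can turn.

Throughout, $d\ge1$ is an integer, $\mathrm i$ is the imaginary unit, and $\{s\}$ is the fractional part of $s$. Empty sums are zero. For $d=0$, condition (1.2) is already sharp.

## 2. Preliminaries and problem formulation

### 2.1. Graph theory

The network is a weighted directed graph on $N\ge2$ agents that contains a spanning tree. Its adjacency matrix is $A=[a_{ij}]$, with $a_{ij}\ge0$ and $a_{ii}=0$. The in-degrees are $\kappa_i=\sum_ja_{ij}$, and the Laplacian is $L=\operatorname{diag}(\kappa_i)-A$.

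Zero is a simple eigenvalue of $L$, with a left eigenvector $\ell$ normalized by $\ell^\top\mathbf 1=1$. The other eigenvalues $\lambda_2,\dots,\lambda_N$ have positive real parts. We put $\varphi_i=|\arg\lambda_i|$.

### 2.2. Problem formulation

The protocol of [1] is

$$x_i(k+1)=x_i(k)+c(k)\sum_ja_{ij}\big(\theta_j(k)-x_i(k-d)\big),\qquad \theta_j(k)=x_j(k-d)+w_j(k). \tag{2.1}$$

Unless stated otherwise, the entries of the noises $w_j(k)\in\mathbb R^n$ are independent centered Laplace variables with scales $b_j(k)$. Their maximum and minimum over $j$ are $\bar b(k)$ and $b_{\min}(k)$. The gain $c(k)\ge0$ is public and deterministic. We say that it is *bounded by* $\bar c>0$ if $c(k)\le\bar c$ for all $k$ from some $k_0$ on.

*Mean square weak consensus* means that $\mathbb E\|x_i(k)-x_j(k)\|^2\to0$ for all $i,j$. *Strong consensus*, in mean square or almost surely, means that all states converge in that sense to one random vector. Both are required for every deterministic history $\{x_i(r):-d\le r\le0\}$.

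Two histories are *adjacent* if they differ for one agent only, by at most $\Delta_H$ in the $\ell_1$ norm. The protocol is *$\epsilon$-differentially private* if, for adjacent histories, the probabilities of any event of the transcript $(\theta(k))_{k\ge0}$ differ by a factor of at most $e^\epsilon$.

### 2.3. Fundamental solutions for delayed difference equations

Let $\Re\lambda>0$. Let $\Gamma(\cdot,t)$ solve (1.1) for $k\ge t$, with $\Gamma(t,t)=1$ and $\Gamma(k,t)=0$ for $k<t$. The estimate of [1, Lemma 2.7] states that, for some $C,\varrho>0$,

$$|\Gamma(k,t)|^2\le C\exp\Big(-\varrho\sum_{j=t}^{k-1}c(j)\Big),\qquad k\ge t\ge0. \tag{2.2}$$

Every solution of (1.1) satisfies

$$y(k)=\Gamma(k,t)y(t)-\lambda\sum_{j=t}^{t+d-1}c(j)y(j-d)\Gamma(k,j+1),\qquad k\ge t.$$

It therefore suffices to prove (2.2) for $t\ge k_0$. Every solution then decays at the same rate, with a constant proportional to the size of its history.

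**Definition 2.1.** The *threshold* $r_d(\varphi)$ is the supremum of all $r$ such that (2.2) holds whenever $|\arg\lambda|=\varphi$, the gain is bounded by $\bar c$, and $|\lambda|\bar c<r$.

For a finite word $\sigma=(\sigma(0),\dots,\sigma(T-1))\in[0,1]^T$, let $Z_\sigma(\mu)=y(T)$, where

$$y(k+1)=y(k)-\mu\sigma(k)y(k-d),\qquad y(k)=1\ \text{ for }k\le0. \tag{2.3}$$

By induction on $T$,

$$Z_\sigma(\mu)=\sum_{l\ge0}(-\mu)^l\sum\sigma(k_1)\cdots\sigma(k_l), \tag{2.4}$$

where the inner sum runs over $0\le k_1<\dots<k_l<T$ with consecutive gaps larger than $d$. Since $\Gamma(k,t)=1$ for $t\le k\le t+d$, for $t\ge k_0$ and $k\ge t+d$ we have

$$\Gamma(k,t)=Z_\sigma(\lambda\bar c),\qquad \sigma=\big(c(t+d),\dots,c(k-1)\big)/\bar c. \tag{2.5}$$

Define

$$\mathcal S_d=\{\mu\in\mathbb C:\ |Z_\sigma(\mu)|\le1\text{ for every finite word }\sigma\}.$$

This set is invariant under conjugation. It is also star-shaped about zero, because $Z_\sigma(s\mu)=Z_{s\sigma}(\mu)$.

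For $p>0$, put $\nu=\lfloor1/p\rfloor$, $\beta=\{1/p\}$ and

$$g_d(p)=(2d+1)p+p^2\beta(1-\beta).$$

The function $g_d$ is continuous, and its derivative is at least $2d$ wherever it exists. Substituting $p\nu=1-p\beta$ gives

$$(d+1+\nu)p-\tfrac12\nu(\nu+1)p^2-1=\tfrac12\big(g_d(p)-1\big). \tag{2.6}$$

Let $p_d=g_d^{-1}(3)$. Then $1/d\le p_d\le3/(2d+1)$ and $(2d+1)p_d\to3$. For example, $p_1=1$ and $p_2=2-\sqrt2$. For $0\le\varphi\le\pi/18$, set

$$q_1(\varphi)=1-\sin\varphi,\qquad q_d(\varphi)=g_d^{-1}(3-2\sin\varphi)\quad(d\ge2),$$

so that $q_d(0)=p_d$.

The next two lemmas are proved in Appendices A and B.

**Lemma 2.2.** *Let $\varphi_0=\arcsin(3-2\sqrt2)$, which is less than $\pi/18$. If $\varphi_0\le\varphi<\pi/2$, then $P_d(\varphi)e^{\mathrm i\varphi}\in\mathcal S_d$.*

**Lemma 2.3.** *If $0\le\varphi\le\pi/18$, then $q_d(\varphi)e^{\mathrm i\varphi}\in\mathcal S_d$.*

The following examples limit any further improvement.

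**Lemma 2.4.** *Let $\mu=\lambda\bar c$, $p=|\mu|$ and $\varphi=|\arg\lambda|$.*

1. *Suppose $p>p_d$. Put $\nu=\lfloor1/p\rfloor$ and $T=d+1+\nu$. Let the gain be $0$ for $d$ steps and $\bar c$ for $T$ steps, repeated periodically. Then every solution of (1.1) satisfies*
$$y\big(l(d+T)\big)=Z^ly(0)\quad(l\ge0),\qquad Z=1-T\mu+\tfrac12\nu(\nu+1)\mu^2,\qquad |Z|>1.$$
2. *Suppose $p>P_d(\varphi)$. Then (1.1) has an exponentially growing solution for some constant gain in $(0,\bar c]$.*

*Proof.* (1) After $d$ steps with zero gain, the last $d+1$ values of $y$ are equal. The next $T$ steps multiply this value by $Z_{(1,\dots,1)}(\mu)$. Since $\nu\le d$, we have $T\le2d+1$, so (2.4) has no terms with $l\ge3$. Counting the terms with $l=1,2$ gives $Z$. The triangle inequality and (2.6) yield $|Z|\ge(g_d(p)-1)/2>1$.

(2) By conjugation, assume $\arg\lambda=\varphi$. The sequence $z^k$ solves (1.1) with a constant gain $c$ if $\lambda c=z^d(1-z)$. For

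$$z=e^{-\mathrm i\omega},\qquad\omega=\frac{\pi-2\varphi}{2d+1}, \tag{2.7}$$

we have $z^d(1-z)=P_d(\varphi)e^{\mathrm i\varphi}$. At this point, the derivative of $\log(z^d(1-z))$ with respect to $\log z$ is $d-z/(1-z)$. Its real part is $d+\frac12>0$. Hence a small increase of $c$ moves the root outside the unit circle. ∎

**Theorem 2.5.** *Let $\bar r_d(\varphi)=\min\{p_d,P_d(\varphi)\}$. Then*

$$r_d(\varphi)=P_d(\varphi)\quad\text{for }\frac{\pi}{18}\le\varphi<\frac\pi2,\qquad\qquad r_d(0)=p_d,$$

*and $0.91\,P_d(\varphi)\le r_d(\varphi)\le\bar r_d(\varphi)$ for all $0\le\varphi<\pi/2$. If $d\ge2$ and $\varphi\le\pi/72$, then $r_d(\varphi)<P_d(\varphi)$.*

*Proof.* Lemma 2.4 gives $r_d\le\bar r_d$. For $d\ge2$ and $\varphi\le\pi/72$,

$$(2d+1)P_d(\varphi)\ge5P_2(\pi/72)=10\sin17.5^\circ>3\ge(2d+1)p_d,$$

which proves the last assertion.

For the lower bounds, let $\Omega$ be the union of the sets

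$$\{pe^{\mathrm i\psi}:\varphi_0<|\psi|<\pi/2,\ 0<p<P_d(|\psi|)\},\qquad\{pe^{\mathrm i\psi}:|\psi|<\pi/18,\ 0<p<q_d(|\psi|)\}.$$

The set $\Omega$ is open and connected, and it contains the segment $I=[\frac1{8d},\frac1{4d}]$. By Lemmas 2.2 and 2.3, $|Z_\sigma|\le1$ on $\Omega$ for every word $\sigma$.

Let $\mu\in I$. Induction in (2.3) shows that $0<(1-2\mu)y(k)\le y(k+1)\le y(k)$. Indeed, these bounds at earlier times imply

$$y(k)\le y(k-d)\le(1-2\mu)^{-d}y(k)\le2y(k).$$

They also give $y(k+1)\le(1-\mu\sigma(k))y(k)$. Thus

$$0<Z_\sigma(\mu)\le\exp\Big(-\frac1{8d}\sum_k\sigma(k)\Big),\qquad\mu\in I. \tag{2.8}$$

We now apply the two-constants theorem [12]. For each $\mu\in\Omega$ there is $h>0$ such that every holomorphic $f$ with $|f|\le1$ on $\Omega$ satisfies $|f(\mu)|\le(\max_I|f|)^h$. The exponent $h$ does not depend on $f$. By (2.5) and (2.8), if $\lambda\bar c\in\Omega$, then

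$$|\Gamma(k,t)|\le\exp\Big(-\frac h{8d\bar c}\sum_{j=t+d}^{k-1}c(j)\Big),\qquad k\ge t\ge k_0.$$

The omitted gains sum to at most $d\bar c$, so (2.2) follows. Therefore $r_d\ge P_d$ on $[\pi/18,\pi/2)$ and $r_d\ge q_d$ on $[0,\pi/18)$. This proves both equalities.

It remains to compare $q_d$ with $P_d$ for $\varphi\le\pi/18$. For $d\ge2$, we have $q_d\le3/5$ and $\beta(1-\beta)\le1/4$. Hence

$$\frac{q_d(\varphi)}{P_d(\varphi)}\ge\frac{2.91-2\varphi}{\pi-2\varphi}>0.91.$$

For $d=1$, concavity gives $P_1(\varphi)\le1-\varphi/\sqrt3$. The ratio is then at least $(1-\varphi)/(1-\varphi/\sqrt3)>0.91$. ∎

**Remark 2.6.** The ratio of $r_d(\varphi)$ to the bound in (1.2) is at most $\min\{3,\pi-2\varphi\}/(2\cos\varphi)$, which is less than $1.51$. At $\varphi=0$ the ratio tends to $3/2$ as $d\to\infty$.

The result passes to continuous time, where it sharpens the condition $|\lambda|\bar c\tau<\cos\varphi$ of [5].

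**Corollary 2.7.** *Let $\pi/18\le\varphi=|\arg\lambda|<\pi/2$ and $\tau>0$, and suppose that $|\lambda|\bar c\tau<\pi/2-\varphi$. There is $\varrho>0$ such that, for every measurable $c:[0,\infty)\to[0,\bar c]$, the solution of $\dot y(t)=-\lambda c(t)y(t-\tau)$ with $y=1$ on $[-\tau,0]$ satisfies*
$$|y(t)|\le\exp\Big(-\varrho\int_0^tc(s)\,ds\Big).$$

*Proof.* The value $y(t)$ is the finite sum $\sum_l(-\lambda)^l\int c(t_1)\cdots c(t_l)$, with integration over increasing points of $[0,t]$ whose gaps exceed $\tau$. It is a polynomial in $\mu=\lambda\bar c\tau$.

Divide time into cells of length $\tau/d$, and let $\sigma(k)$ be the mean of $c\mathbf 1_{[0,t]}/\bar c$ on cell $k$. By (2.4) and dominated convergence, $Z_\sigma(\mu/d)\to y(t)$ as $d\to\infty$. Moreover, $dP_d(\varphi)\to\pi/2-\varphi$ and $dq_d(\varphi)\to3/2-\sin\varphi$.

Thus $|y(t)|\le1$ on the domain obtained from $\Omega$ by replacing $P_d$ and $q_d$ with these limits. By (2.8), $|y(t)|\le\exp(-\int_0^tc/(8\bar c\tau))$ for $\mu\in[\frac18,\frac14]$. The two-constants theorem completes the proof. ∎

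The bound is sharp: when $|\lambda|\bar c\tau=\pi/2-\varphi$, the constant gain $\bar c$ gives a purely imaginary characteristic root.

The improvement over (1.2) depends on the gain being scalar.

**Proposition 2.8.** *Suppose $|\lambda|\bar c>2\cos\varphi/(2d+1)$. There are real symmetric $4\times4$ matrices $0\preceq C(k)\preceq\bar cI$ for which*
$$y(k+1)=y(k)-\lambda C(k)y(k-d)$$
*has an exponentially growing solution. Consequently, no positive definite Hermitian form in $(y(k),\dots,y(k-d))$ is nonincreasing along all solutions of (1.1) for all gains in $[0,\bar c]$.*

*Proof.* Let $z=\rho e^{\mathrm i\phi}$ and $\zeta=z^d(1-z)$. For $\rho=1$ and $\phi\downarrow0$, we have $\Re\zeta>0$, $|\arg\zeta|\to\pi/2$, and

$$\frac{|\zeta|^2}{\Re\zeta}=\frac{2\sin(\phi/2)}{\sin((d+\frac12)\phi)}\to\frac2{2d+1}.$$

We can therefore fix a small $\phi$, and then $\rho>1$ close to $1$, such that

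$$\Re\zeta>0,\qquad|\arg\zeta|>\varphi,\qquad\frac{\Re\lambda}{|\lambda|^2}\,\frac{|\zeta|^2}{\Re\zeta}<\bar c.$$

Choose $s\in(0,1)$ with $s\zeta+(1-s)\bar\zeta=\lambda\,\Re\zeta/\Re\lambda$. Put

$$v=(\sqrt s,\sqrt{1-s})^\top,\qquad u=\lambda^{-1}\operatorname{diag}(\zeta,\bar\zeta)v.$$

Then $v^*u=\Re\zeta/\Re\lambda>0$. The Hermitian matrix $B=uu^*/(v^*u)$ satisfies $Bv=u$ and $0\preceq B\preceq\bar cI$.

Let $U=\operatorname{diag}(e^{\mathrm i\phi},e^{-\mathrm i\phi})$. The sequence $y(k)=\rho^kU^kv$ solves the equation with the gains $B(k)=U^{k-d}BU^{d-k}$. To obtain real gains, replace $y$ by $(y,-\mathrm iy)$ and take

$$C(k)=\begin{pmatrix}\Re B(k)&-\Im B(k)\\ \Im B(k)&\Re B(k)\end{pmatrix}.$$

Suppose a form as in the statement existed. Its sum over the four coordinates does not depend on the orthonormal basis. Diagonalizing $C(k)$ at each step would show that this sum is nonincreasing, which contradicts the growth. ∎

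## 3. Consensus

Define

$$c_*=\min_{2\le i\le N}\frac{r_d(\varphi_i)}{|\lambda_i|},\qquad c^*=\min_{2\le i\le N}\frac{\bar r_d(\varphi_i)}{|\lambda_i|}.$$

By Theorem 2.5, $0.91c^*\le c_*\le c^*$. The two numbers coincide if the first minimum is attained at an eigenvalue that is real or has $\varphi_i\ge\pi/18$.

**Theorem 3.1.**

1. *Suppose the gain is bounded by $\bar c<c_*$, $\sum_kc(k)=\infty$, and $\sum_kc(k)^2\bar b(k)^2<\infty$. Then (2.1) achieves strong consensus in mean square and almost surely.*
2. *If $\bar c>c^*$, there is a periodic gain with values in $[0,\bar c]$ for which mean square weak consensus fails, whatever the noise scales.*

*Proof.* The state coordinates decouple, so let $n=1$. Then

$$x(k+1)=x(k)-c(k)Lx(k-d)+c(k)Aw(k).$$

(1) The tails $\eta(k)=\sum_{s\ge\max\{k,0\}}c(s)Aw(s)$ exist and tend to zero, both almost surely and in $L^2$. The sequence $\tilde x=x+\eta$ satisfies

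$$\tilde x(k+1)=\tilde x(k)-c(k)L\tilde x(k-d)+c(k)L\eta(k-d).$$

In particular, $\ell^\top\tilde x(k)$ is constant for $k\ge0$. In a Jordan basis of $L$, every other coordinate satisfies

$$y(k+1)=y(k)-\lambda_ic(k)y(k-d)+c(k)f(k).$$

Here $f(k)$ is a fixed linear combination of the entries of $\eta(k-d)$ and the next coordinate of the Jordan chain at time $k-d$. Arguing backward along the chain, we may assume that $f(k)\to0$ in both senses.

The homogeneous part of $y$ tends to zero by (2.2). The forced part is $\sum_{s<k}\Gamma(k,s+1)c(s)f(s)$. By (2.2), each weight $|\Gamma(k,s+1)|c(s)$ tends to zero as $k\to\infty$. Comparison with $\int_0^\infty e^{-\varrho u/2}du$ gives

$$\sum_{s<k}|\Gamma(k,s+1)|c(s)\le\frac{2\sqrt C}{\varrho}\exp\Big(\frac\varrho2\sup_jc(j)\Big).$$

The Toeplitz lemma, applied to $|f(s)|$ and to $\|f(s)\|_{L^2}$, now yields $y(k)\to0$ in both senses. Hence $x(k)\to\mathbf 1\ell^\top(x(0)+\eta(0))$.

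(2) For some $\lambda_i$, Lemma 2.4 supplies a periodic gain and an unbounded solution $y$ of (1.1). Let $Lv=\lambda_iv$ with $v\ne0$. The real and imaginary parts of $y(k)v$ solve the noise-free network equation. For at least one of them, the image under $L$ is unbounded. With that history, $L\,\mathbb Ex(k)$ is unbounded, which excludes mean square weak consensus. ∎

## 4. Privacy analysis

Once the transcript is fixed, (2.1) becomes

$$x_i(k+1)=x_i(k)-\kappa_ic(k)x_i(k-d)+c(k)\sum_ja_{ij}\theta_j(k). \tag{4.1}$$

As in [1], the sensitivity $S(k)$ is the largest $\ell_1$ distance between the states at time $k-d$ that (4.1) produces from adjacent histories. It is shown in [1, Section 4] that the protocol is $\epsilon$-differentially private whenever

$$\sum_{k\ge0}\frac{S(k)}{b_{\min}(k)}\le\epsilon. \tag{4.2}$$

The decay of $S(k)$ is proved there for $\bar c\max_i\kappa_i<2/(2d+1)$. The exact limit is $p_d$.

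**Theorem 4.1.** *Assume that $\kappa_i>0$ for all $i$.*

1. *If the gain is bounded by $\bar c$ and $\bar c\max_i\kappa_i<p_d$, there are $M,\rho_H>0$ such that*
$$S(k)\le M\Delta_H\exp\Big(-\rho_H\sum_{s=0}^{k-d-1}c(s)\Big),\qquad k\ge0.$$
2. *If $\bar c\kappa_i>p_d$ for some $i$, there is a periodic gain with values in $\{0,\bar c\}$ with the following property. Let the noises have any joint distribution for which $x_i(k)$ is bounded in probability for every history. Then $x_i(0)$ is the limit in probability of linear functions of the transcript, and the protocol is not $\epsilon$-differentially private for any finite $\epsilon$.*

*Proof.* (1) The difference of two solutions of (4.1) solves (1.1) with $\lambda=\kappa_i$. Since $r_d(0)=p_d$, estimate (2.2) holds for each agent. The representation following (2.2) gives the claim.

(2) Take the gain, $T$ and $Z$ from Lemma 2.4(1), with $\lambda=\kappa_i$. The eavesdropper computes the solution $\hat x_i$ of (4.1) with zero history. The difference $x_i-\hat x_i$ solves (1.1), so

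$$-Z^{-l}\hat x_i\big(l(d+T)\big)=x_i(0)-Z^{-l}x_i\big(l(d+T)\big).$$

Since $|Z|>1$, the right side tends to $x_i(0)$ in probability.

Consider two adjacent histories with different values of $x_i(0)$. Along a suitable subsequence, the convergence is almost sure under both. The two transcript distributions are therefore mutually singular. ∎

**Remark 4.2.** Either form of strong consensus makes the states bounded in probability. For the gain in part (2), no choice of noise, correlated or not, can therefore provide both strong consensus and privacy.

## 5. Numerical examples

**Example 5.1.** The five-agent network of [1, Section 5] has $d=1$ and unit in-degrees. Its nonzero eigenvalues are approximately $1.25\pm0.769\,\mathrm i$ and $1.25\pm0.182\,\mathrm i$.

The first pair has $\varphi\approx31.6^\circ$, and hence $r_1(\varphi)/|\lambda|\approx0.454$. For the second pair, Theorem 2.5 gives $r_1(\varphi)/|\lambda|>0.65$. The exact gain limit for consensus is thus $c_*=c^*\approx0.454$, whereas (1.2) gives $0.387$. The limit for the sensitivity estimate rises from $2/3$ to its exact value $1$.

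**Example 5.2.** Let $d=2$, $\bar c=0.15$ and

$$L=\begin{pmatrix}4&-4&0\\0&1&-1\\-1&0&1\end{pmatrix}.$$

The eigenvalues are $0,3,3$. Since $3\bar c<p_2\approx0.586$, Theorem 3.1(1) applies to every gain in $[0,\bar c]$ that satisfies its two summability conditions.

First take the constant gain $\bar c$. Because $4\bar c<P_2(0)\approx0.618$, the sensitivity decays geometrically [6]. Choose $b_j(k)=b_0q^k$, with $q<1$ close to $1$ and $b_0$ large. Then (4.2) holds for any prescribed budget, and the agents reach strong consensus.

Now keep the same noise and use the periodic gain $(0,0,\bar c,\bar c,\bar c,\bar c)$. Strong consensus still holds. For Agent 1, however,

$$Z=1-4(0.6)+0.6^2=-1.04.$$

By Theorem 4.1(2), the transcript determines $x_1(0)$.

## 6. Conclusion

For eigenvalues with $|\arg\lambda|\ge\pi/18$, the small-gain condition of [1] can be relaxed exactly to the stability boundary for constant gains. For real eigenvalues and for the sensitivity estimate, the limit is $p_d$, and an on–off gain shows that it cannot be exceeded. With matrix gains, no relaxation is possible.

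The exact threshold for $0<\varphi<\pi/18$ remains open. For $d\ge2$, we also do not know where between $\pi/72$ and $\pi/18$ constant gains become the worst case.

## Appendix A. Proof of Lemma 2.2

Extend the word $\sigma$ by zeros in both directions, so that (2.3) holds for all integers $k$. Let $\omega$ and $z$ be as in (2.7), and put

$$p=2\sin(\omega/2),\qquad\mu=pe^{\mathrm i\varphi}=z^d(1-z),\qquad R=\frac p{2\sin\varphi}.$$

**Step 1: a bound on the rotation.** We show that $y$ never vanishes, and that the ratios $Q_m(k)=y(k-m)/y(k)$ satisfy

$$0\le\arg Q_m(k)\le2\arctan(mR),\qquad1\le m\le d. \tag{A.1}$$

The nonvanishing also follows from the real-rootedness of weighted independence polynomials of claw-free graphs [13, 14]. The disk used below is analogous to the inclusion regions for Stieltjes continued fractions [15].

Let $D=\{\zeta:|\zeta-\mathrm iR|\le R\}$. A nonzero $\zeta$ belongs to $D$ exactly when

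$$\Im(1/\zeta)\le-\frac1{2R}=\Im(1/\mu).$$

We prove (A.1) together with $\mu Q_m(k)\in D$ by induction on $k$. Both statements hold for $k\le0$, where $Q_m(k)=1$.

Assume that they hold, with $y\ne0$, at all times before $k$. Fix $m$ and put $s=k-m$. Summing (2.3) gives

$$\frac{y(k)}{y(s)}=1-\mu\Sigma,\qquad\Sigma=\sum_{j=s}^{k-1}\sigma(j)Q_{s+d-j}(s).$$

All the indices $s+d-j$ lie between $1$ and $d$. By the induction hypothesis, $\Im\Sigma\ge0$. Since $D$ is convex and contains zero, we also have $\mu\Sigma\in mD$.

The disk $1-mD$ has radius $mR$ and touches the real axis from below at $1$. It does not contain zero, and its points have arguments in $[-2\arctan(mR),0]$. This proves $y(k)\ne0$ and (A.1). Finally,

$$\frac1{\mu Q_m(k)}=\frac1\mu-\Sigma,$$

so $\mu Q_m(k)\in D$. The induction is complete.

**Step 2: a sign condition.** For $1\le m\le d$, we have $0<m\omega<\pi/2$. Thus $t=\tan(m\omega/2)$ lies in $(0,1)$. Using $m\sin(\omega/2)\le t$ and $\sin\varphi\ge3-2\sqrt2$, we obtain

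$$mR\le(3+2\sqrt2)t\le\frac{1+t}{1-t}=\tan\Big(\frac\pi4+\frac{m\omega}2\Big).$$

The second inequality is equivalent to $(1-(1+\sqrt2)t)^2\ge0$. By (A.1), $\arg Q_m(k)-m\omega$ therefore lies in $[-\pi/2,\pi/2]$. In other words,

$$\Re\big(z^mQ_m(k)\big)\ge0,\qquad1\le m\le d. \tag{A.2}$$

**Step 3: the Lyapunov function.** Define

$$B(k)=\sum_{j=0}^{d-1}z^j\big(y(k-j)-y(k-j-1)\big),\qquad V(k)=z^dy(k-d)+B(k).$$

Up to normalization, $V$ is the classical projection onto the mode $z^k$ of the equation with $\sigma\equiv1$. Shifting the sum and using $\mu=z^d(1-z)$ gives

$$\begin{aligned}
V(k+1)&=z^dy(k-d)+zB(k)+y(k+1)-y(k)\\
&=\sigma(k)\,zV(k)+(1-\sigma(k))\big(z^dy(k-d)+zB(k)\big).
\end{aligned} \tag{A.3}$$

Put $W=B(k)/(z^dy(k-d))$. Substitute (2.3) into $B(k)$ and use $(1-z)^2=-p^2z$. This yields

$$(1-z)W=p^2\sum_{m=1}^d\sigma(k-m)\,z^mQ_m(k-d).$$

By (A.2), the real part of this expression is nonnegative. Hence

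$$|1+W|^2-|1+zW|^2=2\Re\big((1-z)W\big)\ge0,$$

that is, $|z^dy(k-d)+zB(k)|\le|V(k)|$.

Equation (A.3) now expresses $V(k+1)$ as a convex combination of two numbers of modulus at most $|V(k)|$. Thus $|V|$ is nonincreasing.

We have $|V(0)|=1$. Since $\sigma(k)=0$ for $k\ge T$, we also have $B(T+d)=0$ and $V(T+d)=z^dy(T)$. Therefore $|Z_\sigma(\mu)|=|y(T)|\le1$. ∎

## Appendix B. Proof of Lemma 2.3

We apply the zero-crossing argument of [9, 10] to a real projection of $y$. Let $p=q_d(\varphi)$ and $\mu=pe^{\mathrm i\varphi}$. In all cases $p+\sin\varphi\le1$. For $d\ge2$ we also have $p>1/d$, because $g_d(1/d)=2+1/d<3-2\sin\varphi$.

Suppose that $|y(j)|\le1$ for all $j\le k$. Choose a complex number $e$ with $|e|=1$ and $ey(k+1)=|y(k+1)|$. Put

$$\alpha(j)=\Re(ey(j)),\qquad v(j)=\Re(e\,e^{\mathrm i\varphi}y(j)).$$

Then $\alpha(j+1)=\alpha(j)-p\sigma(j)v(j-d)$. For $j\le k$, we have $|v(j)|\le1$ and $|v(j)-v(j-1)|\le p$. We shall also use the implication

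$$|\zeta|\le1,\quad\Re(e\,e^{\mathrm i\varphi}\zeta)\le0\quad\Longrightarrow\quad\Re(e\zeta)\le\sin\varphi. \tag{B.1}$$

It suffices to prove that $\alpha(k+1)\le1$.

If $v(k-d)\ge0$, then $\alpha(k+1)\le\alpha(k)\le1$. If $v(k)\le0$, then (B.1) gives $\alpha(k+1)\le\sin\varphi+p\le1$.

In the remaining case, $v(k-d)<0<v(k)$. There are $j\in\{k-d,\dots,k-1\}$ and $\xi\in[0,1]$ with $(1-\xi)v(j)+\xi v(j+1)=0$. By (B.1),

$$(1-\xi)\alpha(j)+\xi\alpha(j+1)\le\sin\varphi.$$

Moreover, $|v(j-l)|\le\min\{1,p(\xi+l)\}$ for all $l\ge0$. Summing the increments of $\alpha$ from the interpolated point to time $k+1$ gives

$$\alpha(k+1)\le\sin\varphi+pF,\qquad F=1-\xi+\sum_{l=0}^{d-1}\min\{1,p(\xi+l)\}.$$

For $d=1$, we have $F\le1-\xi+p\xi\le1$, which suffices.

For $d\ge2$, write $1/p=\nu+\beta$, where $\nu\le d-1$. Bound the minimum by $p(\xi+l)$ for $l<\nu$, and by $1$ for $l>\nu$. For $l=\nu$, bound it by $\beta p(\xi+\nu)+1-\beta$. The terms in $\xi$ cancel, and (2.6) gives

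$$pF\le(d+1+\nu)p-\tfrac12\nu(\nu+1)p^2-1=\tfrac12\big(g_d(p)-1\big)=1-\sin\varphi.$$

Thus $|y(k+1)|\le1$ in every case, and induction completes the proof. ∎
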